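# Semiconvex Functions Which Are Not Suprema of Uniformly Smooth Functions

Claude

*Autonomous unpublished manuscript*

Duda and Zajíček proved that a semiconvex function on a bounded open convex subset of a superreflexive space is a supremum of functions with equally uniformly continuous derivatives. We show that this property characterizes superreflexivity, even though it imposes no relation between the modulus of the function and that of the derivatives. Further, each non-superreflexive space $X$ carries a Lipschitz function $f:X\to[-1,0]$, semiconvex with linear modulus, such that $f(0)=0$, but $g(0)\le -1$ for every minorant $g$ whose derivative is uniformly continuous on all of $X$. We also show that, in infinite-dimensional $L_q$ spaces with $1<q<2$, the known Hölder exponent $q-1$ of the derivatives is optimal, even for functions semiconvex with linear modulus.

*Keywords:* Semiconvex function, suprema of smooth functions, superreflexive space, winding number

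*2020 Mathematics Subject Classification:* Primary 26B25; Secondary 46B07, 46T20

## 1. Introduction

A continuous convex function on any Banach space is a supremum of continuous affine functions. For semiconvex functions (see Definition 2.1), one expects a similar representation by smooth functions. In $\mathbb R^n$, such results can be found in [4] and [5]. Duda and Zajíček [7] proved the following results for a bounded open convex subset $\Omega$ of a Banach space $X$.

(a) If $X$ is superreflexive, then each semiconvex function on $\Omega$ is a supremum of functions with equally uniformly continuous derivatives [7, Theorem 5.5].

(b) If $X$ has an equivalent norm with modulus of smoothness of power type $1+\beta$, and the function is semiconvex with linear modulus, then the derivatives can be taken equally $\beta$-Hölder [7, Proposition 5.9].

They also posed a problem which amounts to the following.

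**Question.** Let $f$ be semiconvex with modulus $\varphi$ on an open convex subset of an arbitrary Banach space. Is there $C>0$ such that $f$ is a supremum of functions whose derivatives are uniformly continuous with modulus $C\varphi$?

They expected a negative answer, but had no counterexample. A negative answer alone would still leave open whether (a) holds in more general spaces, since (a) permits an arbitrarily bad modulus for the derivatives. *Our main aim is to show that (a) fails in every non-superreflexive space.* In each such space $X$ we construct two examples.

- The first (Theorem 5.1) is global. It is a Lipschitz function $f:X\to[-1,0]$, semiconvex with linear modulus, with $f(0)=0$. Every minorant of $f$ whose derivative is uniformly continuous on $X$ is at most $-1$ at the origin.
- The second (Theorems 5.2 and 5.3) is local. It is a Lipschitz function, semiconvex with a Hölder modulus depending on $X$. No function with uniformly continuous derivative touches it from below at $0$, on however small a ball.

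It follows that the Question has a negative answer for every non-superreflexive space, every domain and every nonzero concave $\varphi$ (Corollary 5.4). Our method also shows that (b) gives the best possible modulus in infinite-dimensional $L_q$ spaces, $1<q<2$ (Corollary 5.5).

Necessity of superreflexivity is usually proved by producing a bump function with uniformly continuous derivative and applying [6, Theorem V.3.2]; see, e.g., the discussion of Whitney-type theorems in [1]. This argument does not apply directly here, since a smooth minorant need not have bounded superlevel sets. Moreover, a closely related statement needs no geometric assumption at all. Kryštof [12] proved that, in every normed space, a function with uniformly continuous derivative can be inserted between a semiconvex function and a *larger* semiconcave one.

Our examples come from winding numbers. We map the space affinely into closed plane polygons. If a polygon winds around the origin, we take minus the square of its distance from the origin, and otherwise we take zero. This gives a semiconvex function in any space (Section 3). The main step (Proposition 4.2) shows that, in spaces of nontrivial type, a smooth function cannot be much smaller on all "circles" than at $0$. Spaces of trivial type need a different, probabilistic argument (Lemma 4.3).

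The Ramsey limit and the unconditionality argument in Proposition 4.2 follow Brunel and Sucheston [3]. The cancellation of retraced paths used there is familiar from the theory of signatures [8]. Spreading norms were recently combined with reduced words in [13] to characterize superreflexivity by Markov type; we use no result of that work. Lemma 4.3 combines Maurey's sampling idea [15] with the limited independence of the values of a random polynomial [11].

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $B(0,r)$ is an open ball, and $B(0,\infty):=X$. We regard $\mathbb C$ as a real Euclidean plane, so "linear" and "affine" always refer to real scalars. By $\operatorname{Lim}$ we denote the limit along a fixed free ultrafilter on $\mathbb N$. As in [7], $\mathcal M$ consists of the nondecreasing functions $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$.

**Definition 2.1.** Let $\Omega\subset X$ be open and convex. A continuous $f:\Omega\to\mathbb R$ is *semiconvex with modulus* $\omega\in\mathcal M$ if, for all $x,y\in\Omega$ and $\lambda\in[0,1]$,
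$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\lambda(1-\lambda)\|x-y\|\,\omega(\|x-y\|).\tag{1}$$
It is *semiconvex* if this holds for some $\omega\in\mathcal M$. A modulus $\omega(t)=Ct$ is called *linear*.

**Definition 2.2.** Let $\eta\in\mathcal M$. A Fréchet differentiable $g:\Omega\to\mathbb R$ is *$\eta$-smooth* if $\|g'(x)-g'(y)\|\le\eta(\|x-y\|)$ for $x,y\in\Omega$. It is *uniformly smooth* if it is $\eta$-smooth for some $\eta\in\mathcal M$. A function $g$ on a ball $B(0,r)$ *supports $f$ at* $0$ if $g\le f$ on this ball and $g(0)=f(0)$.

On a convex set, the least common modulus of a family of equally uniformly continuous mappings is subadditive, hence finite and continuous. So a family of functions has equally uniformly continuous derivatives if and only if its members are $\eta$-smooth with a common $\eta$. We may always decrease $\eta$ to make it continuous and subadditive. An $\eta$-smooth function satisfies
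$$|g(y)-g(x)-g'(x)(y-x)|\le\|y-x\|\,\eta(\|y-x\|).\tag{2}$$

**Lemma 2.3.** *Let $\Omega\ni0$ be open and convex, and let a continuous $f:\Omega\to\mathbb R$ be a supremum of $\eta$-smooth functions. Then some $\eta$-smooth function supports $f$ at $0$.*

**Proof.** Choose $\eta$-smooth $g_n\le f$ with $g_n(0)\to f(0)$. Since $f$ is bounded above near $0$, (2) shows that $(g_n'(0))$ is bounded. Hence $(g_n(x))$ and $(g_n'(x))$ are bounded for each $x\in\Omega$. Set $g(x):=\operatorname{Lim}g_n(x)$ and $D(x)h:=\operatorname{Lim}g_n'(x)h$. Passing to the limit in (2), we get $g'=D$. Thus $g$ is $\eta$-smooth, $g\le f$ and $g(0)=f(0)$. □

The space $X$ has *type* $p\in(1,2]$ with constant $\tau\ge1$ if
$$\mathbb E\Big\|\sum\varepsilon_jx_j\Big\|\le\tau\Big(\sum\|x_j\|^p\Big)^{1/p}$$
for all finite families $(x_j)$, where the $\varepsilon_j$ are independent uniform signs. It *contains $\ell_q^n$ uniformly* if there are arbitrarily large finite families $(e_j)$ in $X$ with
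$$\Big(\sum|c_j|^q\Big)^{1/q}\le\Big\|\sum c_je_j\Big\|\le2\Big(\sum|c_j|^q\Big)^{1/q}\quad\text{for all real }c_j.\tag{3}$$

We will use two classical theorems, due to James ([9], see also [2]) and Pisier [14].

**Theorem J.** *If $X$ is not superreflexive, then for each $n$ there are $x_1,\dots,x_n\in X$ and $x_1^*,\dots,x_n^*\in X^*$, all of norm at most $1$, such that $x_s^*(x_t)=1/2$ for $t\le s$ and $x_s^*(x_t)=0$ for $t>s$.*

**Theorem P.** *Each Banach space either contains $\ell_1^n$ uniformly or has type $p$ for some $p\in(1,2]$.*

**Remark 2.4.** Let $Y\subset X$ be a closed subspace of finite codimension $k$. If $X$ is not superreflexive, then neither is $Y$. If $X$ contains $\ell_q^n$ uniformly, then so does $Y$. For the latter, split a family satisfying (3) into groups of $k+1$ vectors. In the span of each group, choose a vector of $Y$ whose coefficients have $\ell_q$-norm $1$.

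## 3. Semiconvex functions defined by winding numbers

We first observe that certain squared distance functions remain semiconcave when they are replaced by zero on some components of the set where they are positive.

**Lemma 3.1.** *Let $K\ge2$. Let $d:X\to[0,1/2]$ be the infimum of a family of functions, each of the form $|A|$ or $(\operatorname{Re}A)^+$ with $A:X\to\mathbb C$ affine and $K$-Lipschitz. Let $U$ be an open and relatively closed subset of $\{d>0\}$. Set $v:=4d^2$ on $U$ and $v:=0$ elsewhere. Then $v$ is $4K$-Lipschitz and $-v$ is semiconvex with modulus $4K^2\min(t,1)$.*

**Proof.** The function $d$ is $K$-Lipschitz. If $x\in U$ and $y\notin U$, then by connectedness the segment $[x,y]$ contains a zero of $d$, so $d(x)\le K\|x-y\|$. Therefore $d\cdot1_U$ is $K$-Lipschitz and $v$ is $4K$-Lipschitz. In particular, $-v$ satisfies (1) with the constant $8K\le4K^2$ in place of $\omega(\|x-y\|)$.

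Put $M:=4K^2$. It remains to show that $\psi(s):=v(x+sh)-Ms^2$ is concave on $\mathbb R$ whenever $\|h\|=1$. Let $u(s):=4d(x+sh)^2$. Then $u(s)-Ms^2$ is concave, being an infimum of concave functions.

We claim that near each $s_0$ the function $\psi$ has an affine majorant which agrees with it at $s_0$. If $u(s_0)>0$, then near $s_0$ the function $\psi$ coincides with one of the concave functions $u(s)-Ms^2$ and $-Ms^2$. If $u(s_0)=0$, concavity gives $c\in\mathbb R$ with
$$0\le u(s)\le c(s-s_0)+M(s-s_0)^2,\qquad s\in\mathbb R.$$
This forces $c=0$, and $M(s-s_0)^2-Ms^2$ is the required majorant.

A continuous function with this property is concave. Otherwise, after subtracting an affine function, it would vanish at the ends of some interval and have a negative minimum inside. At the last point where this minimum is attained, the local affine majorant must be constant, which is impossible. □

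**Definition 3.2.** Let $L\ge1$. A finite set $S\subset X$ is *$L$-winding* if its elements have norm at most $L$ and there are linear maps $T_1,\dots,T_m:\operatorname{span}S\to\mathbb C$ of norm at most $L$ with the following property. For each $x\in S$, the closed polygon with successive vertices
$$1,\ 1+T_1x,\ \dots,\ 1+T_mx,\ 1\tag{4}$$
misses the disc $\{|z|<1/2\}$ and has nonzero winding number about $0$.

The number $m$ is not restricted, and none of the constants below depends on it.

**Proposition 3.3.** *Let $L\ge1$ and $K:=8L$. Let $(\mathcal S_n)$ be a sequence of families of $L$-winding subsets of $X$. Suppose that every closed subspace of finite codimension contains a member of each $\mathcal S_n$. Then there are sets $S_n\in\mathcal S_n$ and a Lipschitz function $v:X\to[0,1]$ such that:*

(i) *$-v$ is semiconvex with modulus $4K^2\min(t,1)$;*

(ii) *$v=1$ on $S:=\bigcup_nS_n$;*

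(iii) *$v(x)=0$ unless $1/K\le\|x\|<L+1$.*

**Proof.** We use Mazur's construction of basic sequences. Choose inductively $S_n\in\mathcal S_n$, with span $E_n$, and finite sets $\Phi_n$ in the unit ball of $X^*$ such that
$$\|x\|\le2\max_{x^*\in\Phi_n}|x^*(x)|\quad\text{for }x\in E_1+\dots+E_n,$$
and all members of $\Phi_1\cup\dots\cup\Phi_n$ vanish on $S_{n+1}$. For $y_j\in E_j$ and $n\le l$ we then have $\|y_1+\dots+y_n\|\le2\|y_1+\dots+y_l\|$, and so $\|y_n\|\le4\|y_1+\dots+y_l\|$.

Apply the Hahn–Banach theorem to real and imaginary parts. Each map associated with $S_n$ by Definition 3.2 extends to a linear map $X\to\mathbb C$ of norm at most $K$ which vanishes on all $E_j$, $j\ne n$. For $x\in X$, let $\Gamma_n(x)$ be the polygon (4) formed with these extensions. Set
$$d(x):=\min\Big\{\tfrac12,\ (L+1-\|x\|)^+,\ \inf_n\operatorname{dist}(0,\Gamma_n(x))\Big\}.$$
A fixed convex combination of two consecutive vertices of $\Gamma_n(x)$ is a $K$-Lipschitz affine function of $x$. Also $(L+1-\|x\|)^+=\inf_{\|x^*\|\le1}(L+1-x^*(x))^+$. So $d$ has the form required in Lemma 3.1.

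Let $U$ be the set of $x$ such that $d(x)>0$ and some $\Gamma_n(x)$ has nonzero winding number about $0$. If $\|y-x\|<d(x)/K$, then $d>0$ on $[x,y]$, so $\Gamma_n(x)$ and $\Gamma_n(y)$ are homotopic in $\mathbb C\setminus\{0\}$ for every $n$. Hence $U$ is open and relatively closed in $\{d>0\}$. Lemma 3.1 now gives a Lipschitz $v$ satisfying (i).

If $x\in S_n$, then $\Gamma_j(x)$ is the constant polygon $1$ for $j\ne n$. So $d(x)=1/2$ and $x\in U$, which proves (ii). If $\|x\|<1/K$, then all the polygons lie in $\{|z-1|<1\}$, so $x\notin U$. If $\|x\|\ge L+1$, then $d(x)=0$. This proves (iii). □

**Corollary 3.4.** *In the situation of Proposition 3.3, let $\varphi\in\mathcal M$ be concave, $\theta:=1/(K(L+1))$ and $c:=1/(8K^2)$. Then there is a Lipschitz function $f$ on $X$, semiconvex with modulus $\varphi$, such that $f(0)=0$ and*
$$f(\rho x)=-c\rho\varphi(\rho)\quad\text{for }x\in S,\ \rho\in\{\theta,\theta^2,\dots\}.\tag{5}$$

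**Proof.** For $\rho=\theta^j$, put $f_j(x):=-c\rho\varphi(\rho)v(x/\rho)$. These functions are nonpositive and equi-Lipschitz. By (iii), at most one of them is nonzero at any point. So $f:=\sum_jf_j=\inf_jf_j$ is Lipschitz, vanishes at $0$ and satisfies (5).

By (i), $f_j$ is semiconvex with modulus $\frac12\varphi(\rho)\min(t/\rho,1)\le\frac12\varphi(t)$. Given $x,y$, add the inequalities (1) for the at most two functions $f_j$ which are nonzero at $x$ or at $y$. Since the remaining ones are nonpositive, we obtain (1) for $f$ with $\omega=\varphi$. □

## 4. Values of smooth functions on winding sets

### 4.1. Circles

An *$n$-frame* ($n\ge3$) is a sequence $V=(V_1,\dots,V_n)$ of linear maps $\mathbb C\to X$ of norm at most $2$. Let $S(V)$ be the set of all vectors
$$\sum_{j=1}^mV_{t_j}(\zeta^j-\zeta^{j-1}),\qquad 3\le m\le n,\quad t_1<\dots<t_m,\quad\zeta=e^{\pm2\pi i/m}.\tag{6}$$
These vectors have norm at most $4\pi<13$.

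**Lemma 4.1.** *If $X$ is not superreflexive, then for each $n\ge3$ there is an $n$-frame $V$ such that $S(V)$ is $13$-winding.*

**Proof.** Apply Theorem J with $2n$. For $1\le s,t\le n$, set
$$V_tz:=(\operatorname{Re}z)x_t+(\operatorname{Im}z)x_{n+t},\qquad T_s:=2x_s^*+2i(x_{n+s}^*-x_n^*).$$
Then $\|V_t\|\le2$ and $\|T_s\|\le6$. Moreover, $T_sV_tz=z$ for $t\le s$ and $T_sV_tz=0$ for $t>s$. So, for the vector (6), the polygon (4) runs through $1,\zeta,\dots,\zeta^m=1$, possibly with repetitions. Its winding number is $\pm1$, and its distance from $0$ is $\cos(\pi/m)\ge1/2$. □

**Proposition 4.2.** *Let $X$ have type $p\in(1,2]$ with constant $\tau$, and put $\Lambda:=8\pi\tau$. For each $n\ge3$ let $V^n$ be an $n$-frame, and let $S:=\bigcup_nS(V^n)$. Let $g$ be $\eta$-smooth on $B(0,r)$, where $0<r\le\infty$. If $\rho>0$ and $k\in\mathbb N$ satisfy $8\Lambda\rho k^{1/p}<r$, then*
$$\sup_{x\in S}g(\rho x)\ge g(0)-\Lambda\rho\,k^{1/p-1}\eta(4\pi\rho).\tag{7}$$

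The idea is to run around a circle forwards and backwards $k$ times. After a Ramsey limit, the derivative with respect to the radius can be read off from any one of the $k$ copies. On the other hand, changing all $k$ radii together is a perturbation of norm only $O(k^{1/p})$.

**Proof.** We may suppose that $r<\infty$ and that $\eta$ is continuous. Then $g$ is Lipschitz with some constant $\kappa$, and we extend it to a $\kappa$-Lipschitz function on $X$.

A *word* is a finite sequence $a=(a_1,\dots,a_l)$ of complex numbers. Words of equal length are added and multiplied by real numbers coordinatewise. Juxtaposition of words denotes concatenation. We put $|a|_1:=\sum|a_j|$ and $a^{-1}:=(-a_l,\dots,-a_1)$. We call $a$ *closed* if $\sum a_j=0$.

*Step 1: a limit which does not depend on positions.* For an increasing $l$-tuple $t$ in $\{1,\dots,n\}$, write $V^n_ta:=\sum_jV^n_{t_j}a_j$. Fix $\nu\in\mathbb N$. For each $l\le\nu$, the maps
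$$a\mapsto\big(\|V^n_ta\|,\ g(V^n_ta)\big),\qquad a\in\mathbb C^l,\ \max_j|a_j|\le\nu,$$
are uniformly bounded and equi-Lipschitz as $n$ and $t$ vary. By the Arzelà–Ascoli theorem, they split into finitely many classes of diameter less than $1/\nu$ in the supremum norm. The finite Ramsey theorem gives $n=n(\nu)$ and a $\nu$-element set $I_\nu\subset\{1,\dots,n\}$ such that, for each $l\le\nu$, all increasing $l$-tuples from $I_\nu$ give maps of the same class.

For a word $a$ of length $l\le\nu$, let $J_\nu a:=V_t^{n(\nu)}a$, where $t$ lists the first $l$ elements of $I_\nu$. Define
$$N(a):=\operatorname{Lim}_\nu\|J_\nu a\|,\qquad G(a):=\operatorname{Lim}_\nu g(J_\nu a).$$
By the choice of $I_\nu$, *inserting or deleting zeros changes neither $N$ nor $G$*. On each $\mathbb C^l$, $N$ is a seminorm which satisfies the type inequality with constant $\tau$, and $N(a)\le2|a|_1$.

If $N(a)<r$, put $G'(a)h:=\operatorname{Lim}_\nu g'(J_\nu a)(J_\nu h)$. For words $a,b,h$ of equal length with $N(a),N(b)<r$, we obtain in the limit
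$$|G'(a)h|\le\kappa N(h),\qquad|G'(a)h-G'(b)h|\le\eta(N(a-b))\,N(h),\tag{8}$$
$$|G(b)-G(a)-G'(a)(b-a)|\le N(b-a)\,\eta(N(b-a)).\tag{9}$$

*Step 2: concatenations of closed words.* We show that
$$N(b_1b_2\cdots b_l)\le4\tau\sigma\,l^{1/p}\quad\text{if the words }b_j\text{ are closed and }|b_j|_1\le\sigma.\tag{10}$$
Let $b$ be closed and let $a,c$ be arbitrary words. Write $0_j$ for a string of $j$ zeros. On each of the $M$ words $a\,0_j\,b\,0_{M-1-j}\,c$, $0\le j<M$, the seminorm $N$ equals $N(abc)$. Since $b$ is closed, the middle part of their average has a bounded number of nonzero entries, each of size $O(1/M)$. Letting $M\to\infty$, we get $N(ac)\le N(abc)$. Thus replacing a closed subword by zeros does not increase $N$.

Given signs $\varepsilon_j$, separate the blocks with $\varepsilon_j=1$ from those with $\varepsilon_j=-1$. The preceding observation yields
$$N(b_1\cdots b_l)\le2N\big((\varepsilon_1b_1)\cdots(\varepsilon_lb_l)\big).$$
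Averaging over the signs and using the type inequality, we obtain (10).

*Step 3: cancellation.* Let $a,c$ be words with $N(ac)<r$, and let $z\in\mathbb C$. We have $G(a\,(sz,0)\,c)=G(a\,(0,sz)\,c)$ for all real $s$. Differentiating at $s=0$, we see that $G'(a\,(0,0)\,c)$ vanishes on the word which has $(z,-z)$ in the two displayed places and zeros elsewhere. So (9) gives
$$|G(a\,(z,-z)\,c)-G(ac)|\le4|z|\,\eta(4|z|),$$
provided that also $N(a\,(z,-z)\,c)<r$.

Now let $b=(z_1,\dots,z_m)$. Removing the middle pairs of $bb^{-1}$ one at a time, we get
$$|G(a\,b\,b^{-1}c)-G(ac)|\le4|b|_1\,\eta\big(4\max_j|z_j|\big),\tag{11}$$
provided that $N<r$ on all the words occurring in this process.

*Step 4: repeated circles.* For $m\ge3$, let $w_m:=(\zeta^j-\zeta^{j-1})_{j=1}^m$ with $\zeta=e^{2\pi i/m}$. This word is closed, and its entries have modulus at most $2\pi/m$. The word $w_m^{-1}$ is given by the same formula with $\zeta=e^{-2\pi i/m}$. For $s\in\mathbb R^{2k}$, set
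$$W_ms:=(s_1w_m)(s_2w_m^{-1})(s_3w_m)\cdots(s_{2k}w_m^{-1}).$$
The map $W_m$ is linear, and $N(W_ms)\le4\pi\sum|s_j|$.

Let $Q:=(-2\rho,2\rho)^{2k}$ and $s\in Q$. The word $W_ms$ is a concatenation of at most $2k$ closed words $b$ with $|b|_1\le8\pi\rho$. If $s_j=s_{j+1}$, the same is true of every word which occurs when the $j$-th and $(j+1)$-th blocks are cancelled as in Step 3. By (10), on all these words
$$N\le4\Lambda\rho(2k)^{1/p}\le8\Lambda\rho k^{1/p}<r.$$

Define $H(s):=\operatorname{Lim}_mG(W_ms)$ for $s\in Q$. By (8) and (9), $H$ is differentiable, with $H'(s)h=\operatorname{Lim}_mG'(W_ms)(W_mh)$. The error in (11) tends to $0$ as $m\to\infty$. Hence:
$$\text{if }s_j=s_{j+1},\text{ then replacing both by }0\text{ does not change }H(s).\tag{12}$$

Let $e_1,\dots,e_{2k}$ be the canonical basis of $\mathbb R^{2k}$. Since zeros can be deleted, there are differentiable functions $\gamma_+,\gamma_-$ such that $H(te_j)=\gamma_+(t)$ for all odd $j$ and $H(te_j)=\gamma_-(t)$ for all even $j$. We have $\gamma_\pm(0)=g(0)$. Since $J_\nu w_m$ and $J_\nu w_m^{-1}$ belong to $S$ for $\nu\ge m$, we also have
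$$\gamma_\pm(\rho)\le\sup_{x\in S}g(\rho x).\tag{13}$$

Put $h_+:=\sum_{j\text{ odd}}e_j$ and $h_-:=\sum_{j\text{ even}}e_j$. Fix $t\in[0,\rho]$ and consider the points
$$A:=(t,\dots,t),\qquad A_+:=(t,\dots,t,0),\qquad A_-:=(0,t,\dots,t).$$
By (12), $H$ is constant on the diagonal of $Q$, so
$$H'(A)h_++H'(A)h_-=0.\tag{14}$$
Let $j$ be odd and $\delta$ small. In $A_++\delta e_j$, the $j$-th entry is preceded by an even number of entries $t$ and followed by an even number of entries $t$. So (12) gives $H(A_++\delta e_j)=\gamma_+(t+\delta)$. In the same way, $H(A_-+\delta e_j)=\gamma_-(t+\delta)$ for even $j$. Differentiating and summing over $j$, we obtain
$$H'(A_+)h_+=k\gamma_+'(t),\qquad H'(A_-)h_-=k\gamma_-'(t).\tag{15}$$

Finally, $N(W_m(A-A_\pm))\le4\pi\rho$, and $N(W_mh_\pm)\le\Lambda k^{1/p}$ by (10). So (8) yields
$$|H'(A_\pm)h_\pm-H'(A)h_\pm|\le\Lambda k^{1/p}\eta(4\pi\rho).$$
Together with (14) and (15), this gives
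$$|\gamma_+'(t)+\gamma_-'(t)|\le2\Lambda k^{1/p-1}\eta(4\pi\rho),\qquad0\le t\le\rho.$$
The mean value theorem and (13) now imply (7). □

### 4.2. Graphs of polynomials

**Lemma 4.3.** *Let $1\le q<2$, $n\ge3$ and $M:=2^n$. The span of any $M^2$ vectors satisfying (3) contains a $4$-winding set $S$ with the following property. If $g$ is $\eta$-smooth on $B(0,r)$ and $0<8\rho<r$, then*
$$\max_{x\in S}g(\rho x)\ge g(0)-(32\rho)^q\,\frac{\eta(\delta_n)}{\delta_n^{\,q-1}},\qquad\text{where }\delta_n:=32\rho\,2^{-n/q}.\tag{16}$$

**Proof.** Let $F$ be the field with $M$ elements, and label the given vectors $e_{t,y}$, $(t,y)\in F^2$. Let $e_{t,y}^*$ be the coordinate functionals on their span. Put $u(t,y):=e_{t,y}-e_{t,y+1}$, so that $\sum_yu(t,y)=0$. Let $k:=M/4$, and let $\mathcal P$ be the set of polynomials over $F$ of degree less than $k$. For $P\in\mathcal P$, define
$$x_P:=M^{-1/q}\sum_{t\in F}u(t,P(t)),\qquad x_P^*:=M^{1/q-1}\sum_{t\in F}e^*_{t,P(t)}.$$
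Set $S:=\{x_P:P\in\mathcal P\}$. By (3) and Hölder's inequality, $\|x_P\|\le4$ and $\|x_P^*\|\le1$. Clearly $x_P^*(x_P)=1$. Distinct members of $\mathcal P$ agree at fewer than $k$ points, so $x_P^*(x_R)\le1/4$ for $R\ne P$.

Let $\zeta:=e^{2\pi i/3}$. As the maps $T_1,\dots,T_m$, list the triples $(\zeta-1)x_P^*,\ (\zeta^2-1)x_P^*,\ 0$ one after another, for all $P\in\mathcal P$. For $x=x_R$, the polygon (4) is a succession of triangles based at $1$. The triangle with $P=R$ has vertices $1,\zeta,\zeta^2$, and all the others lie in $\{\operatorname{Re}z\ge5/8\}$. So $S$ is $4$-winding.

To prove (16), split $F$ into four-element sets $F_1,\dots,F_k$. Choose $P\in\mathcal P$ and $t_j\in F_j$ ($1\le j\le k$) uniformly and independently at random. Put
$$a_j:=M^{-1/q}\sum_{t\in F_j}u(t,P(t)),\qquad b_j:=4M^{-1/q}u(t_j,P(t_j)),$$
and, for $0\le j\le k$,
$$Y_j:=b_1+\dots+b_j,\qquad Z_j:=Y_j+a_{j+1}+\dots+a_k.$$
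Then $Y_0=0$, $Z_0=x_P$ and $Y_k=Z_k$. The coefficients of $a_j$ and of $b_j$ have $\ell_q$-norm at most $4(2/M)^{1/q}$ and are supported in $F_j\times F$. Hence $\|Y_j\|,\|Z_j\|\le8$, and the increments of both sequences have norm at most $32M^{-1/q}$.

Given $t_1,\dots,t_k$, the values $P(t_1),\dots,P(t_k)$ are independent and uniform in $F$, by Lagrange interpolation. So, under this conditioning, $b_j$ has mean zero and is independent of $Y_{j-1}$. If instead we condition on $P$, then $b_j-a_j$ has mean zero and is independent of $Z_{j-1}$.

Thus, when (2) is applied to an increment of $(\rho Y_j)$ or of $(\rho Z_j)$, the linear term has expectation zero. Summing over all $2k$ increments, we get
$$|\mathbb E\,g(\rho x_P)-g(0)|\le2k\,\delta_n\eta(\delta_n).$$
Since $2k\le M=(32\rho/\delta_n)^q$, (16) follows. □

**Remark 4.4.** By Remark 2.4, Proposition 3.3 and Corollary 3.4 apply in each of the following situations (with $n\ge3$).

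(A) $X$ contains $\ell_q^n$ uniformly, $1\le q<2$, $L=4$, and $\mathcal S_n$ consists of the sets given by Lemma 4.3 for $M=2^n$.

(B) $X$ is not superreflexive, $L=13$, and $\mathcal S_n$ consists of those sets $S(V)$, with $V$ an $n$-frame, which are $13$-winding.

## 5. Non-representable semiconvex functions

We begin with minorants which are uniformly smooth on the whole space. At the origin, they do no better than a constant.

**Theorem 5.1.** *Let $X$ be a non-superreflexive Banach space. Then there is a Lipschitz function $f:X\to[-1,0]$ with bounded support, semiconvex with linear modulus, such that $f(0)=0$, and $g(0)\le-1$ whenever $g\le f$ is uniformly smooth on $X$.*

**Proof.** If $X$ contains $\ell_1^n$ uniformly, apply Proposition 3.3 in situation (A) with $q=1$. Otherwise $X$ has some type $p>1$ by Theorem P, and we apply it in situation (B). In both cases set $f:=-v$.

Let $g\le f$ be $\eta$-smooth on $X$. Then $g\le-1$ on $S$. In the first case, (16) with $\rho=1$ gives $g(0)\le-1+32\eta(\delta_n)$, and we let $n\to\infty$. In the second case, (7) with $\rho=1$ and $r=\infty$ gives $g(0)\le-1+\Lambda k^{1/p-1}\eta(4\pi)$ for every $k$, and we let $k\to\infty$. □

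For functions defined only near the origin, we obtain lower bounds for the modulus of the derivative.

**Theorem 5.2.** *Let $\varphi\in\mathcal M$ be concave and not identically zero. Suppose that one of the following conditions holds:*

(a) *$X$ contains $\ell_q^n$ uniformly, where $1\le q<2$, and $\psi(t):=t^{q-1}$;*

(b) *$X$ is not superreflexive and has type $p\in(1,2]$, and $\psi(t):=\varphi(t)/t^{p-1}$.*

*Then there is a Lipschitz function $f$ on $X$, semiconvex with modulus $\varphi$, with the following property. If an $\eta$-smooth function supports $f$ at $0$, then*
$$\liminf_{t\to0+}\frac{\eta(t)}{\psi(t)}>0.\tag{17}$$
*In particular, no uniformly smooth function supports $f$ at $0$ if $q=1$ in (a), or if $\varphi(t)=t^{p-1}$ in (b).*

**Proof.** Let $f$ be given by Corollary 3.4, in situation (A) or (B) respectively. Let $g$ be $\eta$-smooth on $B(0,r)$, $r<\infty$, and support $f$ at $0$. We may suppose that $\eta$ is subadditive. Note that $g(0)=0$ and that $\varphi>0$ on $(0,\infty)$.

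In case (a), fix $\rho=\theta^j$ with $8\rho<r$. By (5) and (16),
$$c\rho\varphi(\rho)\le(32\rho)^q\,\eta(\delta_n)/\delta_n^{\,q-1}\quad\text{for all }n\ge3.$$
Since $\delta_n\to0$, $\delta_{n+1}\ge\delta_n/2$ and $\eta$ is nondecreasing, (17) follows.

In case (b), let $\rho=\theta^j\le r/(16\Lambda)$, and let $k$ be the integer part of $(r/(16\Lambda\rho))^p$. Then $8\Lambda\rho k^{1/p}<r$ and $k\ge\frac12(r/(16\Lambda\rho))^p$. Subadditivity gives $\eta(4\pi\rho)\le13\eta(\rho)$. So (5) and (7) imply
$$\varphi(\rho)\le C\rho^{p-1}\eta(\rho),$$
with $C$ independent of $j$. For $\rho\le t\le\rho/\theta$, concavity yields
$$\varphi(t)\le\varphi(\rho)/\theta\le(C/\theta)\,t^{p-1}\eta(t).$$
These intervals cover all small $t>0$, which proves (17).

In the two special cases we have $\psi\equiv1$, so (17) contradicts $\eta(0+)=0$. □

We can now prove the converse of [7, Theorem 5.5].

**Theorem 5.3.** *Let $X$ be a Banach space and let $\Omega\subset X$ be nonempty, bounded, open and convex. The following assertions are equivalent.*

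(i) *$X$ is superreflexive.*

(ii) *Each semiconvex function on $\Omega$ is a supremum of Fréchet differentiable functions whose derivatives are equally uniformly continuous on $\Omega$.*

(iii) *The same holds for each Lipschitz semiconvex function on $\Omega$.*

(iv) *Each Lipschitz semiconvex function on $X$ is supported at $0$ by a function which is uniformly smooth on some ball $B(0,r)$.*

(v) *Each Lipschitz function on $X$ which is semiconvex with linear modulus is a supremum of uniformly smooth functions on $X$ (no common modulus is required).*

**Proof.** We may suppose that $0\in\Omega$. The implication (i)⇒(ii) is [7, Theorem 5.5], (ii)⇒(iii) is trivial, and (iii)⇒(iv) follows from Lemma 2.3. Theorem P and the last assertion of Theorem 5.2 give (iv)⇒(i). Theorem 5.1 gives (v)⇒(i).

Finally, a $\kappa$-Lipschitz function which is semiconvex with modulus $Ct$ also has the bounded concave modulus $\min(Ct,2\kappa)$. So (i)⇒(v) follows from [7, Corollary 4.5 and Lemma 5.4(i)], applied with $A=X$; cf. [7, Remark 5.11]. □

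**Corollary 5.4.** *Let $X$ be non-superreflexive, let $\Omega\subset X$ be nonempty, open and convex, and let $\varphi\in\mathcal M$ be concave and not identically zero. Then there is a Lipschitz function on $\Omega$, semiconvex with modulus $\varphi$, which is not a supremum of $C\varphi$-smooth functions for any $C>0$.*

**Proof.** Suppose that $0\in\Omega$. By Theorem P, either Theorem 5.2(a) with $q=1$ or Theorem 5.2(b) applies. In both cases (17) fails for $\eta=C\varphi$. Now use Lemma 2.3. □

**Corollary 5.5.** *Let $X=L_q(\mu)$ be infinite-dimensional, where $1<q<2$. Let $\Omega\subset X$ be nonempty, bounded, open and convex, and let $\eta\in\mathcal M$. The following assertions are equivalent.*

(i) *Each function on $\Omega$ which is semiconvex with linear modulus is, for some $C>0$, a supremum of $C\eta$-smooth functions.*

(ii) $\liminf_{t\to0+}\eta(t)/t^{q-1}>0$.

**Proof.** The space $X$ contains $\ell_q$ isometrically. So (i)⇒(ii) follows from Lemma 2.3 and Theorem 5.2(a) with $\varphi(t)=t$. If (ii) holds, then $t^{q-1}\le C'\eta(t)$ on $[0,\operatorname{diam}\Omega]$ for some $C'$. Since $X$ has modulus of smoothness of power type $q$, (i) follows from [7, Proposition 5.9]. □

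In the same way, Theorem 5.2(a) with $\varphi(t)=t^\alpha$, $q-1<\alpha\le1$, shows that the restriction $\alpha\le\beta$ in [7, Theorem 5.8(b)] cannot be relaxed.

**Remark 5.6.** Uniform continuity of the derivative cannot be replaced by continuity in Theorem 5.1. Indeed, the function constructed there satisfies $f(x)\ge-K^2\|x\|^2$. So, if $X$ has an equivalent Fréchet differentiable norm (as $c_0$ does), then $f$ has a $C^1$ minorant on $X$ which vanishes at $0$.

**Remark 5.7.** The counterexample to assertions (ii)–(iv) of Theorem 5.3 can be taken with linear modulus if $X$ contains $\ell_1^n$ uniformly. The same is true if $X$ is a non-superreflexive space of type $2$; such spaces exist by [10]. For the other non-superreflexive spaces, our proof gives the modulus $t^{p-1}$, where $p$ is any type of $X$, and we do not know whether a linear modulus is possible. We also do not know whether, for bounded $\Omega$, assertion (ii) still implies superreflexivity when the derivatives are not required to have a common modulus.

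## References

[1] D. Azagra, E. Le Gruyer, C. Mudarra: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018) 3003–3032.

[2] B. Beauzamy: Introduction to Banach Spaces and their Geometry, North-Holland, Amsterdam (1982).

[3] A. Brunel, L. Sucheston: On J-convexity and some ergodic super-properties of Banach spaces, Trans. Amer. Math. Soc. 204 (1975) 79–90.

[4] P. Cannarsa, C. Sinestrari: Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control, Birkhäuser, Boston (2004).

[5] A. Daniilidis, J. Malick: Filling the gap between lower-$C^1$ and lower-$C^2$ functions, J. Convex Analysis 12 (2005) 315–329.

[6] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).

[7] J. Duda, L. Zajíček: Semiconvex functions: representations as suprema of smooth functions and extensions, J. Convex Analysis 16 (2009) 239–260.

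[8] B. Hambly, T. Lyons: Uniqueness for the signature of a path of bounded variation and the reduced path group, Ann. Math. (2) 171 (2010) 109–167.

[9] R. C. James: Some self-dual properties of normed linear spaces, in: Symposium on Infinite-Dimensional Topology, Ann. Math. Studies 69, Princeton University Press, Princeton (1972) 159–175.

[10] R. C. James: Nonreflexive spaces of type 2, Israel J. Math. 30 (1978) 1–13.

[11] A. Joffe: On a set of almost deterministic $k$-independent random variables, Ann. Probab. 2 (1974) 161–162.

[12] V. Kryštof: Generalized versions of Ilmanen lemma: Insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\mathrm{loc}}$ functions, Comment. Math. Univ. Carolin. 59 (2018) 223–231.

[13] OpenAI: Nontrivial Markov type forces superreflexivity, preprint (2026), github.com/openai/math.

[14] G. Pisier: Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$, C. R. Acad. Sci. Paris Sér. A 277 (1973) 991–994.

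[15] G. Pisier: Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. No. 5, École Polytechnique, Palaiseau (1981).
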